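# Square-Sum Error Bounds for Commutative Hybrid and Quasi-Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every commutative family of quasi-nonexpansive self-mappings $S_i$ of a closed convex subset of a Hilbert space, we prove that
$$d\Big(x,\bigcap_iF(S_i)\Big)^2\le\sum_i d(x,F(S_i))^2 .$$
The family may be infinite, no continuity is required, and the constant $1$ is optimal. For finitely many nonempty closed convex sets in a separable Hilbert space, this inequality for all subfamilies characterizes the fixed point sets of such families. On an arbitrary domain, we bound the joint orbit of commuting mappings by a square sum of distances to their attractive points, with optimal constant $\pi$. This yields an error bound without convexity for normally $m$-generalized hybrid mappings. For nonexpansive mappings on subsets of $\ell^p(E)$, the corresponding orbit inequality characterizes Rademacher type $p$ of the Banach space $E$. Applications include a mean ergodic theorem for infinite hybrid families under a sharp summability condition, and strong convergence of Cesàro means for finite hybrid families on closed convex sets when each mapping is boundedly regular.

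2020 *Mathematics Subject Classification.* 47H09, 47H25, 47J25, 46B07.

*Key words and phrases.* Commutative mappings; error bound; attractive point; normally $m$-generalized hybrid mapping; Cesàro means.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $X\subset H$ is nonempty, and $C\subset H$ is nonempty, closed and convex. For $S:X\to X$, we write $F(S)$ for the set of fixed points and
$$A(S)=\{p\in H:\ \|Sy-p\|\le\|y-p\|\ \text{ for all }y\in X\}$$
for the set of *attractive points* [23]. The mapping is *quasi-nonexpansive* if $\emptyset\ne F(S)\subset A(S)$. We put $d(x,\emptyset)=\infty$.

**Definition 1.1** ([21]). *A mapping $S:X\to X$ is* normally $m$-generalized hybrid *if there are real numbers $\alpha_k,\beta_k$, with $\sum_k\alpha_k>0$ and $\sum_k(\alpha_k+\beta_k)\ge0$, for which*
$$\sum_{k=0}^m\alpha_k\|S^kx-Sy\|^2+\sum_{k=0}^m\beta_k\|S^kx-y\|^2\le0,\qquad x,y\in X.\tag{1.1}$$

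**Remark 1.1.** We call these mappings *hybrid* for short. Within a family, $m$ and the coefficients may vary.

1. Nonexpansive mappings are hybrid, but hybrid mappings may be discontinuous.
2. A hybrid mapping with a fixed point is quasi-nonexpansive: take that point as $x$ in (1.1).
3. If $S:C\to C$ is quasi-nonexpansive, then $F(S)=C\cap A(S)$. Both $A(S)$ and $F(S)$ are closed and convex.

Baillon [1] proved that the Cesàro means of a nonexpansive mapping $S:C\to C$ with a fixed point converge weakly. His theorem was carried over to hybrid classes in [19, 21], to commuting pairs by Hojo, Kondo and Takahashi [16], and to finite commutative families by Haruna, Ali, Shehu and Yao [14]. The last paper uses the means
$$M_nx=\frac1{(n+1)^N}\sum_{k_1=0}^n\cdots\sum_{k_N=0}^nS_1^{k_1}\cdots S_N^{k_N}x.\tag{1.2}$$
Strong convergence can fail even for one firmly nonexpansive mapping [5].

Recently, Haruna, Lawan, Ugwunnadi and Aphane [15] obtained strong convergence by inserting (1.2) into an inertial shrinking projection method, together with a split equilibrium constraint. Their families are finite, a common solution is assumed to exist, and speed is examined numerically. On the other hand, Kondo [20] showed that a shrinking projection method also works for noncommuting pairs. This raises the question of what commutativity contributes to the problem.

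For general families, convergence rates, and strong convergence without added projections, usually rest on an assumption such as
$$d\Big(x,\bigcap_iF(S_i)\Big)^2\le K\sum_id(x,F(S_i))^2;\tag{1.3}$$
see [2, 4, 8]. This property, called linear regularity, is normally deduced from interior point conditions or polyhedrality. Two lines meeting at a small angle already force $K$ to be large. Without any regularity of the intersection, alternating projections need not converge strongly [17].

We show that commutativity supplies this assumption, with a constant independent of the mappings and of their number. Our contributions are as follows.

1. For commuting quasi-nonexpansive self-mappings of $C$, (1.3) holds with $K=1$ (Theorem 3.2). For finite families we also obtain a decomposition of normal vectors and, in separable spaces, a converse (Theorems 3.3 and 3.4).
2. For arbitrary commuting self-mappings of $X$, a point $x\in X$ and points $p_i\in A(S_i)$,
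$$\|S_1^{k_1}\cdots S_N^{k_N}x-x\|\le\pi\Big(\sum_i\|x-p_i\|^2\Big)^{1/2},\tag{1.4}$$
and no smaller constant works for all $N$ (Theorem 3.5 and Example 5.2). An error bound for common attractive points of hybrid families follows.
3. For nonexpansive mappings, an $\ell^p$ version of (1.4) holds in every metric space of Enflo type $p$ (Theorem 3.7). For hybrid mappings, it fails even among norms within a fixed factor of a Euclidean norm (Example 5.5).
4. We deduce weak convergence of Cesàro means for infinite hybrid families under a square summability condition. For finite hybrid families on $C$, we deduce strong and linear convergence from regularity of the individual mappings (Section 4).

For commuting linear orthogonal projections, (1.3) with $K=1$ is the abstract Efron–Stein inequality [12]. The link between invariance and acute angles, and its use with Yosida approximations, come from Brézis' treatment of pairs of monotone operators [6, Theorem 4.4]. Our proof of (1.4) borrows the use of biased coins from Ivanisvili, van Handel and Volberg [18]. The classical existence theorems for commuting nonexpansive mappings [7, 11] assume a bounded domain and give no error bound.

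## 2. Preliminaries

Let $P_K$ denote the metric projection onto a nonempty closed convex set $K$. For $z\in K$, let
$$N_K(z)=\{v:\langle v,q-z\rangle\le0\text{ for all }q\in K\}.$$

**Lemma 2.1** ([3]). *The mapping $P_K$ is nonexpansive and $x-P_Kx\in N_K(P_Kx)$. The function $\frac12d(\cdot,K)^2$ is convex and differentiable, with gradient $I-P_K$.*

For a sequence of commuting mappings, define $M_n$ by (1.2) with $N=n$. We pad a finite family with identity mappings, so the two definitions agree for large $n$. The *joint orbit* of $x$ consists of all points $x_{\mathbf k}=S_1^{k_1}S_2^{k_2}\cdots x$ with $\mathbf k$ finitely supported. The next lemma follows the standard argument of [14, 16, 24].

**Lemma 2.2.** *Let $S_1,S_2,\dots$ be commuting hybrid self-mappings of $X$, and suppose that $x\in X$ has a bounded joint orbit. Then $M_nx$ converges weakly to some $z\in\bigcap_iA(S_i)$. If $X=C$, then $z\in F:=\bigcap_iF(S_i)$, $P_FM_nx\to z$, and $\|M_nx-S_iM_nx\|\to0$ for each $i$.*

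*Proof.* Let $u_n=x_{\mathbf k}$, with $\mathbf k$ uniformly distributed on $\{0,\dots,n\}^n$, so that $\mathbb Eu_n=M_nx$. Fix $i$ and $k$. Replacing $u_n$ by $S_i^ku_n$ changes the expectation of a bounded function by $O(1/n)$. Hence (1.1) gives
$$\mathbb E\|u_n-S_iy\|^2\le\mathbb E\|u_n-y\|^2+O(1/n).$$
Subtracting the variance of $u_n$, we get
$$\|M_nx-S_iy\|^2-\|M_nx-y\|^2\le O(1/n),\tag{2.1}$$
uniformly while $y$ and $S_iy$ stay bounded. The left side is affine in $M_nx$. Thus every weak cluster point lies in $K:=\bigcap_iA(S_i)$.

If $X=C$, these cluster points are fixed points, and we take $K=F$ instead. In this case each $S_i$ is quasi-nonexpansive, and (2.1) with $y=M_nx$ proves the last assertion.

For $\mathbf l\ge\mathbf k$, Lemma 2.1 gives
$$\|P_Kx_{\mathbf l}-P_Kx_{\mathbf k}\|^2\le\|x_{\mathbf l}-P_Kx_{\mathbf k}\|^2-d(x_{\mathbf l},K)^2\le d(x_{\mathbf k},K)^2-d(x_{\mathbf l},K)^2 .$$
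So the net $(P_Kx_{\mathbf k})$ converges to some $z\in K$, and $\mathbb E\|P_Ku_n-z\|\to0$. Taking expectations in $\langle u_n-P_Ku_n,q-P_Ku_n\rangle\le0$ yields
$$\langle M_nx-z,q-z\rangle\le o(1),$$
uniformly for $q$ in bounded subsets of $K$. If $q$ is a weak cluster point, this forces $q=z$. If $q=P_KM_nx$, the left side is at least $\|q-z\|^2$. Hence $P_KM_nx\to z$. □

Write $[N]=\{1,\dots,N\}$. For a function $f$ on the subsets of $[N]$, put $\partial_if(J)=f(J\cup\{i\})-f(J\setminus\{i\})$. Under $\mathbb E_t$, the indicators $\xi_i$ of the events $i\in J$ are independent with mean $t$.

**Lemma 2.3.** *For $0<t<1$ and scalar or vector valued $f$,*
$$\frac d{dt}\mathbb E_tf=\sum_i\mathbb E_t\partial_if,\qquad \mathbb E_t\partial_if=\frac{\mathbb E_t[(\xi_i-t)f]}{t(1-t)}.$$

The first identity is the Margulis–Russo formula [22], which follows from the product rule. The second follows by conditioning on the indicators other than $\xi_i$.

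Let $1<p\le2$. A metric space $(Y,\rho)$ has *Enflo type $p$ with constant $T$* if, for every $N$ and every $Y$-valued function $f$ on the subsets of $[N]$,
$$\mathbb E_{1/2}\,\rho\big(f(J),f([N]\setminus J)\big)^p\le T^p\sum_i\mathbb E_{1/2}\,\rho\big(f(J\cup\{i\}),f(J\setminus\{i\})\big)^p .$$
A Banach space has *Rademacher type $p$* if $\mathbb E\|\sum\varepsilon_iv_i\|^p\le c\sum\|v_i\|^p$ for some $c$ and all finite sequences $(v_i)$, where the $\varepsilon_i$ are independent uniform signs.

**Lemma 2.4** ([18]). *A Banach space of Rademacher type $p$ has Enflo type $p$.*

## 3. Main Results

We begin with convex domains.

**Assumption 3.1.** The following conditions hold.

(A1) Each $S_i:C\to C$, $i\in I$, is quasi-nonexpansive.

(A2) $S_i(F(S_j))\subset F(S_j)$ for all $i,j\in I$.

Commutativity implies (A2). Thus the assumption holds for any commutative hybrid family on $C$ in which each member has a fixed point. No common fixed point is assumed.

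**Theorem 3.2.** *Let $(F_i)_{i\in I}$ be nonempty closed convex subsets of $H$. Write $P_i=P_{F_i}$ and $F_J=\bigcap_{i\in J}F_i$. The following are equivalent.*

(a) *$F_i=F(S_i)$ for some family satisfying Assumption 3.1.*

(b) *$P_i(F_j)\subset F_j$ for all $i,j$.*

(c) *$\langle x-P_ix,x-P_jx\rangle\ge0$ for all $x\in H$ and all $i,j$.*

(d) *For every nonempty $J\subset I$ and every $x\in H$,*
$$d(x,F_J)^2\le\sum_{i\in J}d(x,F_i)^2.\tag{3.1}$$

*In particular, under these conditions $F_J\neq\emptyset$ whenever the sum in (3.1) is finite for some $x$.*

*Proof.* (a)⇒(b). Let $q\in F_j$ and $y=P_iq$. Then $S_jy\in F_i$ and $\|S_jy-q\|\le\|y-q\|$. Uniqueness of the nearest point gives $S_jy=y$.

(b)⇒(c). Since $P_iP_jx\in F_j$,
$$d(P_ix,F_j)\le\|P_ix-P_iP_jx\|\le d(x,F_j).$$
By convexity and Lemma 2.1,
$$0\ge\tfrac12d(P_ix,F_j)^2-\tfrac12d(x,F_j)^2\ge\langle x-P_jx,P_ix-x\rangle .$$
Only one of the two inclusions for the pair $\{i,j\}$ was used here.

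(c)⇒(d). Denote the sum in (3.1) by $\sigma^2$, and first let $J$ be finite. For $t>0$, let $y_t$ minimize
$$\|y-x\|^2+t\sum_{i\in J}d(y,F_i)^2\tag{3.2}$$
over $H$, and put $n_i^t=t(y_t-P_iy_t)$. The optimality condition, (c), and Lemma 2.1 give, respectively,
$$x-y_t=\sum_in_i^t,\qquad\sum_i\|n_i^t\|^2\le\|x-y_t\|^2,\qquad\langle n_i^t,q-y_t\rangle\le0\quad(q\in F_i).\tag{3.3}$$
Taking $q=P_ix$, we find
$$\|x-y_t\|^2=\sum_i\langle n_i^t,x-y_t\rangle\le\sum_i\langle n_i^t,x-P_ix\rangle\le\sigma\|x-y_t\|.$$
Thus $\|x-y_t\|\le\sigma$ and $d(y_t,F_i)\le\sigma/t$. Any weak cluster point of $y_t$ as $t\to\infty$ lies in $F_J$ and within distance $\sigma$ of $x$.

Now let $J$ be infinite and $\sigma<\infty$. By the finite case, the weakly compact sets $F_i\cap\overline B(x,\sigma)$, $i\in J$, have the finite intersection property. They therefore have a common point.

(d)⇒(b). For $x\in F_j$, we have $d(x,F_i\cap F_j)\le d(x,F_i)$. Hence $P_ix\in F_j$.

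(b)⇒(a). Take $C=H$ and $S_i=P_i$. □

Condition (b) shows that $P_N\cdots P_1x\in F_1\cap\dots\cap F_N$, so cyclic projections reach the intersection in one sweep. The next theorem strengthens (3.1) to an inequality of Shearer's type [9].

**Theorem 3.3.** *Let $I$ be finite and let the conditions of Theorem 3.2 hold. For $x\in H$ and $z=P_{F_I}x$, there are $n_i\in N_{F_i}(z)$ such that*
$$x-z=\sum_in_i,\qquad\langle n_i,n_j\rangle\ge0\quad\text{for all }i,j .$$
*Moreover, if weights $w_J\ge0$ on the nonempty subsets of $I$ satisfy $\sum_{J\ni i}w_J\ge1$ for each $i$, then*
$$d(x,F_I)^2\le\sum_Jw_J\,d(x,F_J)^2.\tag{3.4}$$

*Proof.* Use (3.2) with $J=I$. Comparison with $z$ gives $\|x-y_t\|\le\|x-z\|$. Every weak cluster point of $y_t$ lies in $F_I$ and must therefore be $z$. The same norm inequality then gives $y_t\to z$.

Choose a sequence $t\to\infty$ along which $n_i^t\rightharpoonup n_i$ for every $i$. By (3.3), $n_i\in N_{F_i}(z)$ and $\sum n_i=x-z$. Since $n_i^t$ is normal to $F_i$ at $y_t-n_i^t/t$,
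$$\langle n_i^t-n_i,\ y_t-n_i^t/t-z\rangle\ge0 .$$
Summing over $i$ gives $\sum_i\langle n_i^t-n_i,n_i^t\rangle\le-t\|y_t-z\|^2\le0$. Consequently
$$\sum_i\|n_i^t-n_i\|^2\le-\sum_i\langle n_i^t-n_i,n_i\rangle\longrightarrow0 .$$
The inequalities $\langle n_i^t,n_j^t\rangle\ge0$ therefore pass to the limit.

Put $n_J=\sum_{i\in J}n_i$. Then $\langle x-z,n_J\rangle\ge\|n_J\|^2$. For $q\in F_J$, it follows that
$$\|x-q\|^2\ge2\langle x-q,n_J\rangle-\|n_J\|^2\ge2\langle x-z,n_J\rangle-\|n_J\|^2\ge\sum_{i\in J}\langle x-z,n_i\rangle .$$
The numbers $\langle x-z,n_i\rangle$, $i\in I$, are nonnegative and sum to $\|x-z\|^2$. Taking the infimum over $q$ and summing with the weights $w_J$ proves (3.4). □

We next show that commutativity of quasi-nonexpansive mappings imposes no further restriction on finitely many fixed point sets.

**Theorem 3.4.** *Let $H$ be separable. Nonempty closed convex sets $F_1,\dots,F_N$ satisfy the conditions of Theorem 3.2 if and only if there are commuting quasi-nonexpansive mappings $S_i:H\to H$ with $F(S_i)=F_i$.*

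*Proof.* It remains to construct the mappings from (b). We may assume that $H$ has the cardinality $\mathfrak c$ of the continuum. Enumerate $H$ by the initial ordinal of that cardinality. We use transfinite recursion and add at most countably many points at each stage.

Suppose that the mappings have been defined on an invariant set $W$ with $|W|<\mathfrak c$. If the next point $x$ lies in $W$, do nothing. Otherwise put $J=\{j:x\notin F_j\}$. If $J=\emptyset$, let every mapping fix $x$.

If $J\ne\emptyset$, put $v_j=P_jx-x$ for $j\in J$. Choose $0<\theta\le1/N$ with $\theta\sum_J\|v_j\|<\min_J\|v_j\|$, and define
$$y(t)=x+\sum_{j\in J}t_jv_j,\qquad t\in[0,\theta)^J .$$
This is a convex combination of $x$ and the points $P_jx$. By (b), it lies in $F_i$ for $i\notin J$. For $j\in J$ and $q\in F_j$,
$$\langle q-y(t),v_j\rangle\ge\|v_j\|^2-\|y(t)-x\|\,\|v_j\|>0 .$$
Thus $y(t)\notin F_j$, and $\|y(t)-q\|$ decreases as $t_j$ increases.

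Choose sequences $0=t_j(0)<t_j(1)<\dots<\theta$ so that the points $y\big((t_j(k_j))_{j\in J}\big)$ are distinct and lie outside $W$. This can be done one number at a time, because each new number has to avoid fewer than $\mathfrak c$ values.

On this grid, let $S_j$ increase $k_j$ by one for $j\in J$, and let the other mappings be the identity. These mappings commute, fix exactly the required points, and do not increase the distance to any point of their respective sets $F_i$. Taking unions at limit stages completes the construction. □

We now turn to arbitrary domains. Here attractive points may lie outside $X$, so the invariance argument above is unavailable. Attractive points in a Banach space are defined by the same formula as in $H$.

**Theorem 3.5.** *Let $X$ be a subset of a real Banach space $E$, and let $S_1,\dots,S_N:X\to X$ commute. Let $p_i\in A(S_i)$, $x\in X$, and $g=S_1^{k_1}\cdots S_N^{k_N}$.*

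(i) *If $E$ is a Hilbert space, then*
$$\|gx-x\|\le\pi\Big(\sum_i\|x-p_i\|^2\Big)^{1/2}.$$

(ii) *Suppose that $1<p\le2$ and that $\psi=\|\cdot\|^p$ is differentiable, with*
$$\psi(y+h)\le\psi(y)+\langle\psi'(y),h\rangle+L\|h\|^p,\qquad y,h\in E.\tag{3.5}$$
*Then*
$$\|gx-x\|\le10L^{1/p}\Big(\sum_i\|x-p_i\|^p\Big)^{1/p}.$$

Condition (3.5) expresses $p$-uniform smoothness [25]. It holds in $L^r$, $1<r<\infty$, with $p=\min\{r,2\}$.

*Proof.* Put $g_J=\prod_{i\in J}S_i^{k_i}$, $f(J)=g_Jx-x$ and $q_i=p_i-x$. By commutativity, any factor of $g_J$ may be applied last. Hence
$$\|f(J\cup\{i\})-q_i\|\le\|f(J\setminus\{i\})-q_i\|.\tag{3.6}$$
Let $Z=\sum_i(\xi_i-t)q_i$.

(i) Put $\sigma^2=\sum\|q_i\|^2$ and $\phi(t)=\mathbb E_t\|f\|^2$. Squaring (3.6) gives $\partial_i(\|f\|^2)\le2\langle\partial_if,q_i\rangle$. Also $\mathbb E_t\|Z\|^2=t(1-t)\sigma^2$. By Lemma 2.3 and the Cauchy–Schwarz inequality,
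$$\phi'(t)\le\frac{2\,\mathbb E_t\langle f,Z\rangle}{t(1-t)}\le\frac{2\sigma\sqrt{\phi(t)}}{\sqrt{t(1-t)}} .$$
Since $\phi(0)=0$, for every $\varepsilon>0$ we obtain
$$\sqrt{\phi(1)+\varepsilon}-\sqrt\varepsilon\le\sigma\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\pi\sigma .$$
As $\phi(1)=\|gx-x\|^2$, letting $\varepsilon\to0$ proves (i).

(ii) Put $\sigma^p=\sum\|q_i\|^p$ and $\phi(t)=\mathbb E_t\psi(f)$. Raise (3.6) to the power $p$. Convexity on the left and (3.5) on the right give
$$\partial_i(\psi\circ f)\le\langle\partial_i(\psi'\circ f),q_i\rangle+L\|q_i\|^p .$$
The summands of $Z$ are independent and centered, and $\mathbb E_t|\xi_i-t|^p\le2t(1-t)$. Repeated use of (3.5) therefore gives $\mathbb E_t\|Z\|^p\le2Lt(1-t)\sigma^p$. Since $\|\psi'(y)\|=p\|y\|^{p-1}$, Lemma 2.3 and Hölder's inequality yield
$$\phi'(t)\le p(2L)^{1/p}\sigma\,\phi(t)^{1-1/p}\,[t(1-t)]^{1/p-1}+L\sigma^p .$$
Let $B^p=\max_{[0,1]}\phi$. Using $1/p-1\ge-1/2$ and integrating, we get
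$$B^p\le\pi p(2L)^{1/p}\sigma B^{p-1}+L\sigma^p .$$
Either $B\le L^{1/p}\sigma$, or division by $B^{p-1}$ gives
$$B\le(\pi p2^{1/p}+1)L^{1/p}\sigma\le10L^{1/p}\sigma.$$
Since $\|gx-x\|\le B$, this proves (ii). □

**Corollary 3.6.** *For any commutative family $(S_i)_{i\in I}$ of hybrid self-mappings of $X\subset H$, and any $x\in X$,*
$$d\Big(x,\bigcap_iA(S_i)\Big)\le\pi\Big(\sum_id(x,A(S_i))^2\Big)^{1/2}.$$

*Proof.* Suppose that the right side, $R$, is finite. By Theorem 3.5(i), the joint orbit of $x$ under any finite subfamily lies in $\overline B(x,R)$. By Lemma 2.2, that subfamily has a common attractive point in this ball. Weak compactness gives one for the whole family. □

For nonexpansive mappings, a different argument removes the need for smoothness.

**Theorem 3.7.** *Let $(Y,\rho)$ have Enflo type $p\in(1,2]$ with constant $T$. Let $S_1,\dots,S_N$ be commuting nonexpansive self-mappings of a subset of $Y$ containing $x$, and put $R_i=\sup_k\rho(x,S_i^kx)$. Every point $gx$ of the joint orbit satisfies*
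$$\rho(x,gx)\le K\Big(\sum_iR_i^p\Big)^{1/p}\tag{3.7}$$
*with $K=T/(1-2^{-1/p})$.*

*A Banach space $E$ has Rademacher type $p$ if and only if (3.7) holds, with one constant $K$, for all such families on subsets of $\ell^p(E)$.*

*Proof.* We may assume that all $R_i$ are finite. Put $\sigma(U)=(\sum_{i\in U}R_i^p)^{1/p}$. Let $c$ be the least nonnegative constant such that $\rho(x,gx)\le c\,\sigma(U)$ for every $U\subset[N]$ and every $g=\prod_{i\in U}S_i^{k_i}$. It is finite because $\rho(x,gx)\le\sum_UR_i$.

Fix such $U$ and $g$, and define $g_J$ as before. For $J\subset U$,
$$\rho(x,gx)\le\rho(x,g_Jg_Jx)+\rho(g_Jg_Jx,\ g_Jg_{U\setminus J}x)\le c\,\sigma(J)+\rho(g_Jx,g_{U\setminus J}x).$$
Average over all $J\subset U$. By concavity, $\mathbb E\sigma(J)\le2^{-1/p}\sigma(U)$. Each edge in direction $i$ of the cube $J\mapsto g_Jx$ has length at most $R_i$, so the last term has mean at most $T\sigma(U)$. Hence $c\le2^{-1/p}c+T$, which proves (3.7).

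If $E$ has Rademacher type $p$, then so does $\ell^p(E)$, and Lemma 2.4 applies. Conversely, $L^p(\{-1,1\}^N;E)$ embeds isometrically in $\ell^p(E)$. Let $S_i$ reverse the sign of the $i$th variable, and take $x(\varepsilon)=\sum\varepsilon_iv_i$. Then $R_i=2\|v_i\|$ and $S_1\cdots S_Nx=-x$. Thus (3.7) is the Rademacher type inequality. □

## 4. Applications

We return to Hilbert spaces. The first application extends the Hilbert space mean theorems of [14, 16] to infinite families. It assumes neither a common attractive point nor a bounded joint orbit.

**Theorem 4.1.** *Let $S_1,S_2,\dots$ be commuting hybrid self-mappings of $X$, and let $x\in X$ satisfy $\sigma^2:=\sum_id(x,A(S_i))^2<\infty$. Then*
$$\frac1{(n+1)^n}\sum_{k_1=0}^n\cdots\sum_{k_n=0}^nS_1^{k_1}\cdots S_n^{k_n}x$$
*converges weakly to a common attractive point $z$ with $\|z-x\|\le\pi\sigma$. If $X$ is closed and convex, then $z$ is a common fixed point.*

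*Proof.* By Theorem 3.5(i), the joint orbit lies in $\overline B(x,\pi\sigma)$. Apply Lemma 2.2. □

Example 5.1 shows that no weaker condition on these distances suffices.

A mapping $S:C\to C$ is *boundedly regular* if $d(y_n,F(S))\to0$ whenever $(y_n)\subset C$ is bounded and $\|y_n-Sy_n\|\to0$; see [4].

**Theorem 4.2.** *Let $S_1,\dots,S_N:C\to C$ be commuting hybrid mappings, each with a fixed point. Then $F=\bigcap_iF(S_i)$ is nonempty, and the following hold.*

(i) *If each $S_i$ is boundedly regular, then for every $x\in C$ the means (1.2) converge strongly to a point of $F$.*

(ii) *Suppose that $d(y,F(S_i))\le\kappa\|y-S_iy\|$ for all $y\in C$ and all $i$, where $\kappa\ge1$. For $x_0\in C$, the iteration*
$$x_{n+1}=\frac1{2N}\sum_{i=1}^N(x_n+S_ix_n)$$
*converges to some $z\in F$, and*
$$\|x_n-z\|\le2\Big(1-\frac1{4\kappa^2N}\Big)^{n/2}d(x_0,F).$$

*Proof.* Theorem 3.2 gives $F\neq\emptyset$, so joint orbits are bounded.

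(i) Lemma 2.2 and bounded regularity give $d(M_nx,F(S_i))\to0$ for each $i$. By (3.1), $d(M_nx,F)\to0$. Since $P_FM_nx$ converges strongly, so does $M_nx$.

(ii) For $q\in F$, convexity, the parallelogram law and (3.1) give
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\frac1{4N}\sum_i\|x_n-S_ix_n\|^2\le\|x_n-q\|^2-\frac{d(x_n,F)^2}{4\kappa^2N}.$$
Take $q=P_Fx_n$. This gives the geometric decay of $d(x_n,F)$. It also gives $\|x_l-x_n\|\le2d(x_n,F)$ for $l\ge n$, and the conclusion follows. □

The solution set of the split equilibrium problem in [15] is closed and convex, by [10]. When it is invariant under the mappings, it can be included in the error bound.

**Theorem 4.3.** *Let Assumption 3.1 hold, and let $\Gamma\subset C$ be nonempty, closed, convex and invariant under every $S_i$. Then, for all $x\in H$,*
$$d\Big(x,\Gamma\cap\bigcap_iF(S_i)\Big)^2\le d(x,\Gamma)^2+\sum_id(x,F(S_i))^2 .$$
*In particular, a common solution exists when the family is finite.*

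*Proof.* The proof of (a)⇒(b) in Theorem 3.2 gives $P_\Gamma(F(S_i))\subset F(S_i)$. One inclusion for each pair suffices for (c). Hence (d) holds for the family enlarged by $\Gamma$. □

The last application uses only the invariance condition (b). Let $K_i\subset L^2([0,1]^D)$ be the cone of functions that are nondecreasing on almost every line parallel to the $i$th axis. Write $a_-=\max\{-a,0\}$. Ferreira Pinto [13] proved the following directed Poincaré inequality with a universal constant, using a directed heat equation and optimal transport. Theorem 3.2 gives a short proof with the best constant.

**Theorem 4.4.** *For $f\in H^1((0,1)^D)$,*
$$d\Big(f,\bigcap_iK_i\Big)^2\le\frac1{\pi^2}\sum_{i=1}^D\Big\|\Big(\frac{\partial f}{\partial x_i}\Big)_-\Big\|_2^2 ,$$
*and the constant is optimal.*

*Proof.* The projection $P_{K_i}$ acts on almost every line by the projection $Q$ onto the nondecreasing functions in $L^2(0,1)$.

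The mapping $Q$ preserves order. Indeed, let $u\le v$ and $w=\max\{Qu-Qv,0\}$. Testing the projection inequalities with $\min\{Qu,Qv\}$ and $\max\{Qu,Qv\}$ gives $\|w\|^2\le\langle u-v,w\rangle\le0$.

Membership of a function $g$ in $K_j$ means that, for each $s>0$, $g\le g(\cdot+se_j)$ almost everywhere on the common domain. Order preservation therefore gives $P_{K_i}(K_j)\subset K_j$, and (3.1) applies.

For $u\in H^1(0,1)$, choose $h$ with $h'=-(u')_-$ and $\int h=0$. Then $u-h$ is nondecreasing, and Wirtinger's inequality gives $\|h\|_2\le\pi^{-1}\|(u')_-\|_2$. Squaring and integrating over the lines bounds each term of (3.1) as required.

Equality holds for $f=\cos\pi x_1$, whose projection onto $\bigcap_i K_i$ is zero. □

## 5. Examples

**Example 5.1 (the constant $1$ and square summability).** Given numbers $d_i\ge0$, let $S_i$ be the projection of $\ell^2$ onto the hyperplane $\{y:y_i=d_i\}$. These mappings commute, and $d(0,A(S_i))=d(0,F(S_i))=d_i$. Equality holds in (3.1). Moreover,
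$$\|M_n0\|^2=\Big(\frac n{n+1}\Big)^2\sum_{i\le n}d_i^2 .$$
Thus, whenever $\sum d_i^2=\infty$, the means are unbounded and there is no common fixed point.

**Example 5.2 (the constant $\pi$).** Fix $0<\tau<1<\lambda$. On $[0,\tau]$, define
$$\Phi(t)=(2\arcsin\sqrt t)^2,\qquad c(t)=\frac{2\arcsin\sqrt t}{\sqrt{t(1-t)}},\qquad c(0)=2 .$$
The function $c$ is continuous and positive, and $\Phi'=2c$.

Let $N=\lfloor\tau D\rfloor$. For $J\subset[N]$ and $t=|J|/D$, put
$$x_J=c(t)(\mathbf 1_J-t\mathbf 1)\in\mathbb R^D .$$
These points are distinct, and $\|x_J\|^2=D\Phi(t)$. The mappings $S_ix_J=x_{J\cup\{i\}}$ commute. As $D\to\infty$, uniformly in $J$ and $i\in[N]\setminus J$,
$$\|x_{J\cup\{i\}}\|^2-\|x_J\|^2=2c(t)+o(1),\qquad\langle x_{J\cup\{i\}}-x_J,e_i\rangle=c(t)+o(1).$$
Since $\lambda>1$, it follows that $p_i=\lambda e_i$ is an attractive point of $S_i$ for large $D$. At $x=x_\emptyset=0$,
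$$\frac{\|S_1\cdots S_Nx-x\|}{(\sum_i\|x-p_i\|^2)^{1/2}}\longrightarrow\frac{2\arcsin\sqrt\tau}{\lambda\sqrt\tau}.$$
This tends to $\pi$ as $\tau,\lambda\to1$. Hence the constant in Theorem 3.5(i) is optimal.

**Example 5.3 (the constant $1$ needs convexity).** Let $a,b$ be unit vectors with $\langle a,b\rangle=-\frac12$, and let $X=\{0,a,b,a+b\}$. For $r,s\in\{0,1\}$, define
$$S(ra+sb)=a+sb,\qquad T(ra+sb)=ra+b .$$
These mappings commute. They are nonexpansive because their ranges have diameter $1$, while distinct points of $X$ are at least $1$ apart. We have
$$A(S)=\{q:\langle q,a\rangle\ge\tfrac12\},\qquad A(T)=\{q:\langle q,b\rangle\ge\tfrac12\}.$$
Each set has distance $\frac12$ from $0$, and their intersection has distance $1$. So the best constant in Corollary 3.6 is at least $\sqrt2$.

**Example 5.4 (continuity cannot be required in Theorem 3.4).** In $\mathbb R^2$, let
$$F_1=\{(s,h):h\le0\},\qquad F_2=\{(s,h):-2s\le h\le s/2\}.$$
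Since $P_1(F_2)\subset F_2$, the conditions of Theorem 3.2 hold. Suppose that $S,T$ are commuting quasi-nonexpansive self-mappings of $\mathbb R^2$ with $F(S)=F_1$ and $F(T)=F_2$, and that $S$ is continuous.

A quasi-nonexpansive mapping that fixes the ray $\mathbb R_+w$ cannot decrease $\langle\cdot,w\rangle$. Thus $S$ preserves $s$ and increases neither $h$ nor the norm. For $x=(1,1)$, the sequence $S^kx$ therefore converges to a fixed point $(1,h)$ with $-1\le h\le0$. This point is interior to $F_2$.

Hence $S^kTx=TS^kx=S^kx$ for large $k$, so $Tx=(1,h')$ for some $h'$. The fixed ray through $(2,1)$ forces $h'\ge1$, and the fixed point $0$ forces $|h'|\le1$. Thus $Tx=x$, although $x\notin F_2$. This is a contradiction.

**Example 5.5 (Theorem 3.7 fails for hybrid mappings).** On the space with a basis $(e_J)$ indexed by the subsets of $[N]$, define
$$\|v\|=\max\Big\{\frac{\|v\|_2}{\sqrt2},\ \max_{J\ne U}\frac{|J\cup U|}{|J|+|U|}\big(|v_J|+|v_U|\big)\Big\}.$$
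This norm lies between $\|v\|_2/\sqrt2$ and $\sqrt2\|v\|_2$. Its Enflo type $2$ constant is therefore bounded independently of $N$.

The points $x_J=|J|e_J$ satisfy $\|x_J-x_U\|=|J\cup U|$ for $J\neq U$. Consequently, the commuting mappings $S_ix_J=x_{J\cup\{i\}}$ satisfy
$$\|S_iu-S_iy\|^2\le\|S_iu-y\|^2$$
on this set of points. This is (1.1) with $m=1$, in the new norm. At $x=0$, every $R_i$ equals $1$, whereas $\|S_1\cdots S_Nx-x\|=N$.

## 6. Conclusion

Commuting quasi-nonexpansive self-mappings of a closed convex subset of a Hilbert space have linearly regular fixed point sets, with square-sum constant $1$. On arbitrary domains, commutativity and one attractive point for each mapping bound the joint orbit, with optimal constant $\pi$. For hybrid families, these inequalities replace assumptions on the common solution set by assumptions on the individual mappings.

We have not determined the best constant in Corollary 3.6, which lies between $\sqrt2$ and $\pi$. Nor have we characterized the fixed point sets of commuting nonexpansive mappings. Example 5.4 shows that they satisfy further restrictions.

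## References

[1] J.B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Paris Sér. A-B 280 (1975), 1511–1514.

[2] H.H. Bauschke, J.M. Borwein, On Projection Algorithms for Solving Convex Feasibility Problems, SIAM Rev. 38 (1996), 367–426.

[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] H.H. Bauschke, D. Noll, H.M. Phan, Linear and Strong Convergence of Algorithms Involving Averaged Nonexpansive Operators, J. Math. Anal. Appl. 421 (2015), 1–20.

[5] H.H. Bauschke, T.T. Tung, Cesàro Means of Firmly Nonexpansive Iterates Need Not Converge Strongly, arXiv:2605.25491 (2026).

[6] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[7] F.E. Browder, Nonexpansive Nonlinear Operators in a Banach Space, Proc. Natl. Acad. Sci. USA 54 (1965), 1041–1044.

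[8] A. Cegielski, S. Reich, R. Zalas, Regular Sequences of Quasi-Nonexpansive Operators and Their Applications, SIAM J. Optim. 28 (2018), 1508–1532.

[9] F.R.K. Chung, R.L. Graham, P. Frankl, J.B. Shearer, Some Intersection Theorems for Ordered Sets and Graphs, J. Combin. Theory Ser. A 43 (1986), 23–37.

[10] P.L. Combettes, S.A. Hirstoaga, Equilibrium Programming in Hilbert Spaces, J. Nonlinear Convex Anal. 6 (2005), 117–136.

[11] R. DeMarr, Common Fixed Points for Commuting Contraction Mappings, Pacific J. Math. 13 (1963), 1139–1141.

[12] B. Efron, C. Stein, The Jackknife Estimate of Variance, Ann. Statist. 9 (1981), 586–596.

[13] R. Ferreira Pinto Jr., Directed Isoperimetry and Monotonicity Testing: A Dynamical Approach, Proc. 65th IEEE Symposium on Foundations of Computer Science, 2024.

[14] L.Y. Haruna, B. Ali, Y. Shehu, J.C. Yao, A Mean Convergence Theorem Without Convexity for Finite Commutative Nonlinear Mappings in Reflexive Banach Spaces, Mathematics 10 (2022), 1678.

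[15] L.Y. Haruna, M.S. Lawan, G.C. Ugwunnadi, M. Aphane, Strong Convergence of Cesàro Mean Sequences and Split Equilibrium Solutions via Hybrid Mappings in Hilbert Spaces, Int. J. Anal. Appl. 23 (2025), 289.

[16] M. Hojo, A. Kondo, W. Takahashi, Weak and Strong Convergence Theorems for Commutative Normally 2-Generalized Hybrid Mappings in Hilbert Spaces, Linear Nonlinear Anal. 4 (2018), 117–134.

[17] H.S. Hundal, An Alternating Projection That Does Not Converge in Norm, Nonlinear Anal. 57 (2004), 35–61.

[18] P. Ivanisvili, R. van Handel, A. Volberg, Rademacher Type and Enflo Type Coincide, Ann. of Math. 192 (2020), 665–678.

[19] P. Kocourek, W. Takahashi, J.C. Yao, Fixed Point Theorems and Weak Convergence Theorems for Generalized Hybrid Mappings in Hilbert Spaces, Taiwanese J. Math. 14 (2010), 2497–2511.

[20] A. Kondo, Mean Convergence Theorems Using Hybrid Methods to Find Common Fixed Points for Noncommutative Nonlinear Mappings in Hilbert Spaces, J. Appl. Math. Comput. 68 (2022), 217–248.

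[21] A. Kondo, W. Takahashi, Attractive Point and Weak Convergence Theorems for Normally N-Generalized Hybrid Mappings in Hilbert Spaces, Linear Nonlinear Anal. 3 (2017), 297–310.

[22] L. Russo, On the Critical Percolation Probabilities, Z. Wahrsch. Verw. Gebiete 56 (1981), 229–237.

[23] W. Takahashi, Y. Takeuchi, Nonlinear Ergodic Theorem Without Convexity for Generalized Hybrid Mappings in a Hilbert Space, J. Nonlinear Convex Anal. 12 (2011), 399–406.

[24] W. Takahashi, M. Toyoda, Weak Convergence Theorems for Nonexpansive Mappings and Monotone Mappings, J. Optim. Theory Appl. 118 (2003), 417–428.

[25] H.K. Xu, Inequalities in Banach Spaces with Applications, Nonlinear Anal. 16 (1991), 1127–1138.
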